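# Underdamped Langevin Dynamics for Arbitrary Targets on the Line: Construction, Limits, and Relaxation Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing a quantum walk with underdamped Langevin dynamics leads to an unbounded target density, for which the Langevin equation has no classical meaning. Wang conjectured that the regularized dynamics has no weak limit. This paper constructs underdamped Langevin dynamics for every probability density on the real line and every initial law absolutely continuous with respect to equilibrium. The dynamics is determined by the target and one further function, its crossing intensity, for which there is a canonical choice. When targets converge in total variation, the stationary position processes converge weakly if and only if the crossing intensities Γ-converge. It follows that the conjecture is false.

We also determine the $L^2$ relaxation time, up to universal constant factors, for every target on the line and every friction $\gamma$. It is comparable to the Poincaré constant of an explicit symmetric form built from horizontal slices of the target. For a unimodal target with its canonical intensity, it has order $D/\gamma+\gamma h^2$, where $h$ is the inverse Cheeger constant and $D$ is an explicit Hardy-type constant. This identifies the unimodal targets for which momentum gives a full quadratic acceleration.

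## 1 Introduction

Quantum walks and underdamped Langevin dynamics both gain speed by replacing diffusive motion with ballistic motion. Wang [29] compared the two as statistical experiments in Le Cam's sense. In that comparison the Langevin target is a transform of the limit law of the walk. Its density is unbounded, and the resulting force is attractive and not locally integrable. Wang therefore truncates the density, and conjectures that the dynamics has no weak limit as the truncation is removed.

Two questions lie behind this conjecture, and they arise in any comparison of quantum speedup with classical acceleration. For which targets does underdamped Langevin dynamics exist? For which targets is it fast?

For overdamped dynamics on the line, both questions have classical answers. Feller's scale function and speed measure define the diffusion without differentiating the potential, and they also govern its limits. The potential may even be a Brownian path. Muckenhoupt's criterion then gives the relaxation time up to a universal factor. See [3, 14, 25, 27].

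For underdamped dynamics, the available constructions restrict the force. The subcritical theory of Chen, Hao and Zhang [5] admits distributional forces that correspond to potentials with Hölder exponent above $2/3$. See [6, 20] for critical and supercritical classes of drifts, and [7, 19] for singular potentials. Bounds on the speed likewise use derivatives of the potential [28]. For convex potentials, Cao, Lu and Wang [4] proved quadratic acceleration, and Eberle and Lörler [10] showed that this order is optimal among lifts. See [11, 13] for recent developments. These works treat higher dimensions. To our knowledge, even on the line there has been neither a construction nor a two-sided relaxation bound valid for all targets.

We provide both in dimension one, the setting of [29].

- Theorem 1 constructs the dynamics for every density and every initial law absolutely continuous with respect to equilibrium. It identifies all weak limits of stationary position processes whose targets converge in total variation. Corollary 1 disproves Wang's conjecture.
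- Theorem 2 gives the $L^2$ relaxation time within universal factors for every target and friction. It is thus a necessary and sufficient condition for exponential convergence in $L^2$.
- Theorem 3 evaluates that relaxation time explicitly for unimodal targets.

The proofs use energy as a coordinate, which removes the force from the equation. This idea goes back to Kramers [22] and appears in averaging theory [15] and in rough Hamiltonian transport [2, 16]. As in DiPerna–Lions theory [9], uniqueness comes from smoothing. We work in an energy space of the kind used in [1]. The new step is to smooth the even part of a function using only higher energies, and the odd part using only lower energies. This respects every turning point of every potential and produces no commutator. The same device at unit scale gives the relaxation time.

Section 2 introduces the two models, states the results and discusses their implications. Section 3 concludes, and the proofs are in the appendix.

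## 2 Main results on singular targets and Langevin dynamics

### 2.1 Quantum walk

Let $X^q_t$ be the measured position of a coined quantum walk on the integers. Its coin and initial state form a parameter $\theta$ in the compact set $\Theta$ of [29]. By Konno's theorem [21], $X^q_t/t$ has a limit density on an interval $(-a,a)$. The substitution $x=ae^{-|y|}\operatorname{sgn}y$ turns this density into

$$
p_\theta(y)=\frac{\sqrt{1-a^2}\;e^{-|y|}\,\bigl(1-\varpi e^{-|y|}\operatorname{sgn}y\bigr)}{\pi\,(1-a^2e^{-2|y|})\sqrt{1-e^{-2|y|}}}. \tag{1}
$$

Here $a\in(0,1)$ and $\varpi\in[-1,1]$ depend continuously on $\theta$. If $|\varpi|<1$, then $p_\theta$ has order $|y|^{-1/2}$ at the origin. The regularization $p_{\theta,\epsilon}$ of [29] replaces $p_\theta$ on $\{|y|<-\log(1-\epsilon)\}$ by its average over that interval.

### 2.2 Langevin dynamics

Let $p=e^{-\Psi}$ be a probability density on $\mathbb R$, and fix a friction $\gamma>0$. For smooth $\Psi$, underdamped Langevin dynamics is

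$$
dY_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-\Psi'(Y_t)\,dt+\sqrt{2\gamma}\,dB_t. \tag{2}
$$

It preserves $\mu(dx\,dv)=p(x)\,dx\,G(dv)$, where $G$ is the standard normal law. The energy $E=\Psi(x)+v^2/2$ satisfies

$$
dE_t=\gamma(1-V_t^2)\,dt+\sqrt{2\gamma}\,V_t\,dB_t. \tag{3}
$$

Now let $p$ be any density. It may vanish or be unbounded. A thin wall can reflect a particle without changing $p$ appreciably, so a second datum is needed.

We call $(p,b)$ an *admissible pair* if $b:\mathbb R\to[0,\infty]$ is lower semicontinuous and $b\le p$ almost everywhere. We call $b$ the *crossing intensity*. The quantity $H(x)=-\log b(x)$ is the energy needed to pass the point $x$. The largest admissible intensity,

$$
b(x)=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{|y-x|<r}p(y),
$$

is called *canonical*. A pair is *classical* if $b=p$, $\Psi$ is smooth and $\Psi''$ is bounded.

We write $(p_n,b_n)\to(p,b)$ if $p_n\to p$ in $L^1$ and $b_n$ Γ-converges to $b$. The latter means that, for each $x$, we have $\liminf b_n(x_n)\ge b(x)$ for all $x_n\to x$, and $b_n(x_n)\to b(x)$ for some $x_n\to x$. See [8].

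Let $\mathcal H=L^2(\mu)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal V=\{f\in\mathcal H:\partial_vf\in\mathcal H\}$. The words even and odd always refer to $v$. The set
$$O=\{(x,E):E>H(x)\}$$
is open. Let $\mathcal H_0$ consist of the functions in $\mathcal H$ whose odd part vanishes outside $O$. If $b=p$ almost everywhere, then $\mathcal H_0=\mathcal H$.

At fixed energy, the Hamiltonian part of the generator of (2) is $v\partial_x$. Accordingly, we use the following test functions $F$, each with an associated function $AF$.

1. $F=\psi(x,E)$ and $AF=v\psi_x(x,E)$, for $\psi\in C_c^\infty(\mathbb R^2)$.
2. $F=1_{x>c}\,\psi(x,E)$ and $AF=1_{x>c}\,v\psi_x(x,E)$, for $c\in\mathbb R$ and $\psi\in C_c^\infty(\mathbb R\times(-\infty,H(c)))$.
3. $F=\operatorname{sgn}(v)\psi(x,E)$ and $AF=|v|\psi_x(x,E)$, for $\psi\in C_c^\infty(O)$.

All these $F$ lie in $\mathcal V\cap\mathcal H_0$. For $f\in\mathcal V$ and $z\in\mathcal H$, consider the equation

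$$
\gamma\langle\partial_vf,\partial_vF\rangle+\langle f,AF\rangle=-\langle z,F\rangle\quad\text{for all test functions }F. \tag{4}
$$

If (4) holds with $z\in\mathcal H_0$, we say that $f$ is in the domain of $L$ and put $Lf=z$. No derivative of $\Psi$ appears in this definition.

Theorem 1 shows that $L$ generates a semigroup $P_t$ on $\mathcal H_0$. Its *relaxation time* is

$$
t_{\rm rel}=\inf\Bigl\{t:\ \|P_tf\|\le e^{-1}\|f\|\text{ for all }f\in\mathcal H_0\text{ with }\textstyle\int f\,d\mu=0\Bigr\}.
$$

### 2.3 Convergence, nonconvergence and relaxation

**Theorem 1.** *Let $\gamma>0$, and let all pairs below be admissible.*

*(a) For $\lambda>0$ and $g\in\mathcal H$, exactly one $f\in\mathcal V$ satisfies (4) with $z=\lambda f-g$. The operator $L$ generates a strongly continuous contraction semigroup $P_t$ on $\mathcal H_0$ that preserves positivity, constants and $\mu$. For each probability $\nu\ll\mu$ there is a continuous process $Y$, unique in law, such that*

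$$
\mathbb E_\nu\prod_{i=1}^k\varphi_i(Y_{t_i})=\int P_{t_1}\varphi_1P_{t_2-t_1}\varphi_2\cdots P_{t_k-t_{k-1}}\varphi_k\,d\nu \tag{5}
$$

*for $0\le t_1<\dots<t_k$ and $\varphi_i\in C_b(\mathbb R)$. For a classical pair, $Y$ is the position in (2).*

*(b) Every pair is a limit of classical pairs. Suppose that $(p_n,b_n)\to(p,b)$ and that initial laws $\nu_n\ll\mu_n$ converge in total variation to $\nu\ll\mu$. Then $Y^n$ converges weakly to $Y$ in $C[0,\infty)$. If also $b=p$ almost everywhere, the law of $Y^n_t$ converges in total variation, uniformly on bounded time intervals. That convergence is uniform in $t\ge0$ when the limit has $t_{\rm rel}<\infty$.*

*(c) For every $c\in\mathbb R$,*

$$
b(c)=\sqrt{2\pi}\,\lim_{t\downarrow0}\,t^{-1}\,\mathbb P_\mu(Y_0\le c<Y_t). \tag{6}
$$

*If $p_n\to p$ in $L^1$, the stationary processes $Y^n$ converge weakly if and only if $b_n$ Γ-converges. The limit is then the stationary process of an admissible pair $(p,b)$.*

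*(d) Let $\Psi$ be finite and continuous. Let classical potentials $\Psi_n$, bounded below uniformly in $n$, converge to $\Psi$ locally uniformly. Then, from every starting point $(y,v)$ with $v\ne0$, the positions in (2) converge weakly to a limit that does not depend on the sequence $\Psi_n$.*

For example, the theorem applies to $\Psi(x)=x^2+W(x)+\text{const}$, where $W$ is a Brownian path.

Part (c) shows that convergence of the targets is not enough. Take a normal density and, for even $n$ only, halve it at the origin with a smooth notch of width $1/n$. After normalization these targets converge in total variation, but the stationary dynamics have no limit.

The regularization in [29] creates no such wall. Take $\gamma=1$ and a fixed initial density $\rho_0$ on $\mathbb R^2$. Let $Y^\epsilon$ and $Y$ be the processes for $p_{\theta,\epsilon}$ and $p_\theta$, with canonical intensities. Since $p_{\theta,\epsilon}$ has jumps, even the regularized equation needs an interpretation. This one preserves $p_{\theta,\epsilon}$, as [29] requires. Put
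$$X^c_t(\epsilon)=ta\,e^{-|Y^\epsilon_t|}\operatorname{sgn}Y^\epsilon_t,$$
and define $X^c_t$ from $Y$ in the same way.

**Corollary 1.** *As $\epsilon\to0$, $Y^\epsilon$ converges weakly to $Y$ in $C[0,\infty)$ for every $\theta\in\Theta$. For every $T<\infty$,*

$$
\sup_{\theta\in\Theta}\ \sup_{0\le t\le T}\bigl\|\operatorname{Law}(X^c_t(\epsilon))-\operatorname{Law}(X^c_t)\bigr\|_{TV}\to0. \tag{7}
$$

*If $|\varpi|<1$, then $X^c(\epsilon)$ converges weakly to $X^c$ in the Skorokhod space on $[0,T]$, and the limit dynamics has $t_{\rm rel}<\infty$. On compact subsets of $\{\theta:|\varpi|<1\}$, (7) holds with the supremum over all $t\ge0$.*

We turn to speed. For $k\in\mathbb Z$, define the slice $O_k=\{x:b(x)>e^{-k}\}$. On it let $w_k=\sqrt{1+k-\Psi}$, which is roughly the speed of a particle with energy $k+1$. For $\varphi\in L^2(p)$, set

$$
\mathcal E(\varphi)=\sum_{k\in\mathbb Z}\ \inf_U\ e^{-k}\int_{O_k}\Bigl[\gamma w_k\,(U-\varphi)^2+\frac{(U')^2}{\gamma w_k}\Bigr]dx. \tag{8}
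$$

Each infimum is over locally absolutely continuous functions $U$ on $O_k$. Let $K\in(0,\infty]$ be the best constant in
$$\operatorname{Var}_p(\varphi)\le K\,\mathcal E(\varphi).$$

**Theorem 2.** *There is a universal constant $C$ such that, for every admissible pair and every $\gamma>0$,*

$$
C^{-1}K\le t_{\rm rel}\le CK.
$$

The form (8) describes a reversible procedure similar to slice sampling [26]: choose a level under the density, then move within the slice a distance of about $1/\gamma$ in the coordinate $\int w_k\,dx$.

Call $p$ *unimodal* if its superlevel sets are intervals. Let $\Phi$ be its distribution function, and put

$$
h=\sup_{0<\Phi(x)<1}\frac{\min\{\Phi(x),1-\Phi(x)\}}{p(x)},\qquad m_k=\int_{O_k}p\,dx,\qquad S_k=\int_{O_k}w_k\,dx,
$$

$$
D=1+\sup_{k\le l,\ O_k\ne\emptyset}\ m_k(1-m_l)\sum_{i=k}^{l}\frac{e^i}{S_i}.
$$

**Theorem 3.** *There is a universal constant $C$ such that, for every unimodal density with its canonical intensity and every $\gamma>0$,*

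$$
C^{-1}\Bigl(\frac D\gamma+\gamma h^2\Bigr)\le t_{\rm rel}\le C\Bigl(\frac D\gamma+\gamma h^2\Bigr).
$$

### 2.4 Implications of the results

The Le Cam distance between two experiments on the same space is at most the largest total variation distance between corresponding laws. So (7) and the triangle inequality remove $\epsilon$ from any Le Cam comparison between a quantum walk and $X^c_t(\epsilon)$. On compact parameter sets with $|\varpi|<1$ this holds uniformly in time, so no exchange of the limits $t\to\infty$ and $\epsilon\to0$ is needed.

Existence does not imply acceleration. For a unimodal target, the overdamped relaxation time has order $h^2$ (see A7). Theorem 3 shows that the best underdamped relaxation time has order $h\sqrt D$, attained at friction of order $\sqrt D/h$. Hence a family of unimodal targets with finite $h$ has full quadratic acceleration if and only if $D$ is bounded on it. The constant $D$ measures how slowly the energy moves between levels.

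For $p(x)\propto|x|^{-\beta}$ on $(-1,1)$ with $1/2\le\beta<1$, the relaxation time has order
$$\frac1{(1-\beta)^2\gamma}+\gamma.$$
The quantum walk singularity, $\beta=1/2$, therefore costs only a constant factor. By contrast, $p(x)\propto1/(|x|\log^2|x|)$ on $|x|<e^{-2}$ has $h<\infty$ and $D=\infty$. For this target the overdamped dynamics has a spectral gap, while the underdamped relaxation time is infinite at every friction.

## 3 Concluding remarks

On the line, the pair $(p,b)$ plays the role for underdamped dynamics that the speed measure and scale function play for overdamped dynamics. It determines the process, governs its limits, and gives its relaxation time through (8). In particular, the dynamics attached to a coined quantum walk exists without regularization.

Our classification assumes that the targets converge in total variation, so it does not cover homogenization. The proofs also rely on the fact that position and energy determine velocity up to sign, which holds only in dimension one.

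## Appendix: Proofs of Theorems 1–3 and Corollary 1

### A1. Notation and the proof plan

Section A2 proves the integration by parts formula on which everything else rests. Sections A3–A5 prove Theorem 1. Sections A6 and A7 prove Theorems 2 and 3, and A8 treats the corollary and the examples.

Unless a dependence is indicated, $C$ denotes a universal constant. We use the Gaussian inequalities

$$
\Bigl\|f-\int f\,dG\Bigr\|\le\|\partial_vf\|,\qquad\|vf\|\le\|f\|+2\|\partial_vf\|. \tag{9}
$$

For an even or odd function $f$, we write $f(x,E)$ for its value at the positive velocity with energy $E$. We put $f(x,E)=0$ for $E<\Psi(x)$. For even $f$,

$$
p(x)\int f\,|v|\,dG=c_0\int f(x,E)\,e^{-E}\,dE,\qquad c_0=\sqrt{2/\pi}. \tag{10}
$$

For real $a$, let $O_a=\{x:H(x)<a\}$. This set is open and has length at most $e^a$, so its components are bounded intervals.

For $f\in\mathcal V$ and $\ell\in\mathcal V^*$, the notation $Af=\ell$ means that $\ell(F)=-\langle f,AF\rangle$ for all test functions. Each $\ell\in\mathcal V^*$ has a representation

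$$
\ell(F)=\int\ell_x(F(x,\cdot))\,dx,\qquad\ell_x(\xi)=p(x)\int(\ell_0\,\xi+\ell_1\,\partial_v\xi)\,dG,\qquad\ell_0,\ell_1\in\mathcal H.
$$

Fix a smooth probability density $\rho$ with compact support in $(1/2,1)$, and let $\rho_\delta=\delta^{-1}\rho(\cdot/\delta)$.

### A2. Integration by parts for an arbitrary potential

**Lemma 1.** *For $0<\delta\le1$, let $0\le\kappa_\delta\le C/\delta$ be supported in $(0,2\delta)$, with $\int\kappa_\delta\to1$ as $\delta\to0$. If $u\in\mathcal V$ is even and $j\in\mathcal V$ is odd, then, in $\mathcal V$,*

$$
\int u(x,E+r)\kappa_\delta(r)\,dr\to u,\qquad\operatorname{sgn}(v)\int j(x,E-r)\kappa_\delta(r)\,dr\to j.
$$

*Proof.* Fix $x$ and put $s=v^2/2$. The squared $H^1(G)$ norm of an even or odd function with profile $\xi(s)$ is

$$
\pi^{-1/2}\int_0^\infty\bigl(s^{-1/2}\xi^2+2s^{1/2}(\xi')^2\bigr)e^{-s}\,ds.
$$

Both weights $\omega(s)=|s|^{\pm1/2}e^{-s}$ satisfy the local $A_2$ bound $\int_Q\omega\int_Q\omega^{-1}\le C|Q|^2$ for intervals $Q\subset\mathbb R$ of length at most $6$.

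Partition $\mathbb R$ into intervals $Q$ of length $2\delta$, with concentric triples $3Q$. For $s\in Q$,

$$
\Bigl(\delta^{-1}\int_{-2\delta}^{2\delta}|\xi(s+r)|\,dr\Bigr)^2\le\delta^{-2}\int_{3Q}\xi^2\omega\int_{3Q}\omega^{-1}. \tag{11}
$$

Integrating against $\omega$ and summing over $Q$ shows that both convolutions are bounded on $L^2(\mathbb R,\omega)$, uniformly in $\delta$. They tend to the identity on $C_c(\mathbb R)$, and hence strongly.

Extend the profiles and their derivatives by zero to $s<0$. The first convolution commutes with differentiation on $s>0$, because it uses only larger values of $s$. The second commutes with differentiation because an odd $H^1$ function vanishes at $v=0$, so its extended profile has no jump. Its output also vanishes at $s=0$.

Thus both operators are uniformly bounded and converge strongly on the respective subspaces of $H^1(G)$. They do not depend on $x$, so dominated convergence finishes the proof. ∎

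**Lemma 2.** *Let $u\in\mathcal V$ be even and $j\in\mathcal V$ be odd, with $Au=\alpha$ and $Aj=\ell$. Then $j\in\mathcal H_0$ and $\alpha(j)+\ell(u)=0$.*

*Proof.* For $\zeta\in C_c^\infty(\mathbb R)$, define

$$
U_\zeta(x)=c_0\int u(x,E)\zeta(E)e^{-E}dE,\qquad J_\zeta(x)=c_0\int j(x,E)\zeta(E)e^{-E}dE.
$$

Take $\psi=\eta(x)\zeta(E)$ in the test functions and use (10). Type 1 shows that $J_\zeta$ has an absolutely continuous version on $\mathbb R$, with integrable derivative $J_\zeta'=\ell_x(\zeta(E))$. Type 2 then gives $\int_c^\infty(\eta J_\zeta)'\,dx=0$, so

$$
J_\zeta(c)=0\quad\text{if }\operatorname{supp}\zeta\subset(-\infty,H(c)). \tag{12}
$$

Using a countable family of $\zeta$, we conclude that $j$ vanishes almost everywhere outside $O$. Type 3 shows that $U_\zeta$ is locally absolutely continuous on $\{H<\min\operatorname{supp}\zeta\}$, with integrable derivative

$$
U_\zeta'=\alpha_x(\operatorname{sgn}(v)\zeta(E)). \tag{13}
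$$

For $a\in\mathbb R$, let $\zeta_a^+(E)=\rho_\delta(E-a)$ and $\zeta_a^-(E)=\rho_\delta(a-E)$. Write $U_a=U_{\zeta_a^+}$ and $J_a=J_{\zeta_a^-}$.

On each component of $O_a$, the function $U_a$ is absolutely continuous up to the endpoints. By (12), $J_a$ vanishes outside $O_a$, and in particular at those endpoints. Hence $U_aJ_a'+U_a'J_a$ integrates to zero on each component. Also, $J_a'=0$ almost everywhere outside $O_a$. Summing over components and integrating against $e^a\,da$ gives

$$
\int e^a\Bigl[\int_{\mathbb R}U_a\,\ell_x(\zeta_a^-(E))\,dx+\int_{O_a}J_a\,\alpha_x(\operatorname{sgn}(v)\zeta_a^+(E))\,dx\Bigr]da=0. \tag{14}
$$

To justify the summation and Fubini's theorem, note that

$$
\int e^a|U_a(x)|\bigl(|\zeta_a^-(E)|+|\partial_v\zeta_a^-(E)|\bigr)da\le C_\delta(1+|v|)\int_{-2\delta}^{2\delta}|u(x,E+r)|\,dr.
$$

The right side lies in $\mathcal H$ by (9) and (11). The same bound holds for $J_a$ and $\zeta_a^+$, with $j$ in place of $u$. So (14) converges absolutely.

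Integrating first in $a$ turns (14) into

$$
\ell\Bigl(\int u(x,E+r)\kappa^+_\delta(r)\,dr\Bigr)+\alpha\Bigl(\operatorname{sgn}(v)\int j(x,E-r)\kappa^-_\delta(r)\,dr\Bigr)=0,
$$

where $\kappa_\delta^\pm=\rho_\delta*(e^{\mp r}\rho_\delta)$. Let $\delta\to0$ and apply Lemma 1. ∎

Suppose that (4) holds. Split $f=u+j$ and $z=z_e+z_o$ into even and odd parts. Then $Au=\alpha$ and $Aj=\ell$, where

$$
\alpha(F)=\gamma\langle\partial_vj,\partial_vF\rangle+\langle z_o,F\rangle,\qquad\ell(F)=\gamma\langle\partial_vu,\partial_vF\rangle+\langle z_e,F\rangle. \tag{15}
$$

Lemma 2 gives $f\in\mathcal H_0$ and the energy identity

$$
\gamma\|\partial_vf\|^2=-\langle z,f\rangle. \tag{16}
$$

We call (4) with $z=\lambda f-g$ the *resolvent equation*. By (16), it has at most one solution.

### A3. Existence and stability for the resolvent equation

For a classical pair, $C_c^\infty(\mathbb R^2)$ is a core for the generator of (2) in $L^2(\mu)$; see [17, Section 5.2]. All our test functions are then smooth and compactly supported, and $AF=v\partial_xF-\Psi'\partial_vF$. Integration by parts gives (4) and (16) on the core, and by closure on the whole domain. Thus the usual resolvent solves the resolvent equation.

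**Lemma 3.** *Every admissible pair is a limit of classical pairs. If $(p_n,b_n)$ are admissible and $p_n\to p$ in $L^1$, then a subsequence converges to an admissible pair.*

*Proof.* Choose nonnegative $\beta_n\in C_c(\mathbb R)$ increasing to $b$. Choose $\delta_n<1/n$ so that $\beta_n$ varies by less than $1/n$ over distance $\delta_n$. Choose nonnegative $q_n\in C_c(\mathbb R)$ that vanish on $\delta_n\mathbb Z$ and tend to $p-b$ in $L^1$.

Then $\beta_n+q_n\to p$ in $L^1$. This sequence also Γ-converges to $b$: the lower bound follows from $\beta_n\uparrow b$, and the grid point nearest to $x$ attains it in the limit. Mollify with error less than $1/n$ in both $L^1$ and $L^\infty$, add $n^{-1}e^{-x^2}$, and normalize. The resulting pairs are classical and have the same limit.

For the second claim, every sequence of functions on $\mathbb R$ has a Γ-convergent subsequence [8, Theorem 8.5], and its limit $b$ is lower semicontinuous. Along a further subsequence $p_n\to p$ almost everywhere. Hence $b\le\liminf b_n\le p$ almost everywhere. ∎

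We embed each space $L^2(\mu_n)$ in $L^2(dx\otimes G)$ by $f\mapsto\sqrt{p_n}\,f$. Convergence $f_n\to f$ refers to this common space.

**Lemma 4.** *Let $(p_n,b_n)\to(p,b)$ and $g_n\to g$, and let $f_n$ solve the resolvent equation for $(p_n,b_n,g_n)$. Then $f_n$ converges to a solution for $(p,b,g)$.*

*Proof.* By (16), $\sqrt{p_n}f_n$ and its $v$-derivative are bounded in $L^2(dx\otimes G)$. Along a subsequence they converge weakly, to $\xi$ and $\partial_v\xi$. Put $f=\xi/\sqrt p$ on $\{p>0\}$.

Given a test function $F$ for $(p,b)$, define $F_n$ by the same formula with $\Psi_n$ in place of $\Psi$. In type 2, also replace $c$ by points $c_n\to c$ with $b_n(c_n)\to b(c)$. In type 3, the lower bound in Γ-convergence puts the compact set $\operatorname{supp}\psi$ inside $\{E>H_n(x)\}$ for large $n$. So $F_n$ is eventually a test function for $(p_n,b_n)$.

The functions $F_n$, $\partial_vF_n$ and $AF_n$ are bounded by $C_\psi(1+|v|)$ and converge in $\mu$-measure. Since $\sqrt{p_n}\to\sqrt p$ in $L^2$, they converge strongly in the common space. Therefore $f$ solves the limiting equation.

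Applying (16) to $f_n$ and to $f$ gives

$$
\lambda\|f_n\|^2+\gamma\|\partial_vf_n\|^2=\langle g_n,f_n\rangle\to\langle g,f\rangle=\lambda\|f\|^2+\gamma\|\partial_vf\|^2.
$$

By weak lower semicontinuity, $\xi=0$ on $\{p=0\}$ and the convergence is strong. Uniqueness gives convergence of the whole sequence. ∎

Lemmas 3 and 4 give existence for every admissible pair.

### A4. Parts (a) and (b) of Theorem 1

Test functions of type 1 are dense among even functions, and those of type 3 are dense among odd functions in $\mathcal H_0$. So $L$ is single valued. It is dissipative by (16), and $\lambda-L$ maps onto $\mathcal H_0$. By the Lumer–Phillips theorem in Hilbert space, $L$ is densely defined and generates a contraction semigroup.

Let $(p_n,b_n)\to(p,b)$, and let $\Pi_n$ be the orthogonal projection of the common space onto $\mathcal H_{0,n}$. By Lemma 4, every element of the domain of $L$ is a limit of elements of $\mathcal H_{0,n}$. Hence $\Pi_ng\to g$ for all $g\in\mathcal H_0$.

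Strong convergence of resolvents implies locally uniform strong convergence of contraction semigroups, by the Trotter–Kurtz theorem [12, Theorem 1.6.1]. Thus

$$
\mathcal H_{0,n}\ni g_n\to g\in\mathcal H_0\quad\Longrightarrow\quad P^n_tg_n\to P_tg,\ \text{ locally uniformly in }t. \tag{17}
$$

Let $R$ denote velocity reversal. Classical semigroups preserve constants and the bounds $0\le g\le1$, and they satisfy

$$
P_t^*=RP_tR. \tag{18}
$$

By Lemma 3 and (17), every $P_t$ has these properties. In particular, it preserves $\mu$.

We use the following truncation of the initial laws. Write $\nu_n=\varrho_n\mu_n$ and $\nu=\varrho\mu$. For each $M$ we have $\varrho_n\wedge M\to\varrho\wedge M$ in the common space. The discarded mass tends to $\int(\varrho-M)^+d\mu$, which vanishes as $M\to\infty$. Since (5) is linear in $\nu$, it suffices to treat uniformly bounded densities $\varrho_n\to\varrho$.

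Multiplication by a bounded function of $x$ preserves $\mathcal H_0$. So (17) gives convergence of the right side of (5). For a classical pair,

$$
\mathbb E_\mu|Y_t-Y_s|^2=\mathbb E_\mu\Bigl|\int_s^tV_r\,dr\Bigr|^2\le(t-s)^2,
$$

which gives tightness by Kolmogorov's criterion. Classical approximation now constructs $Y$ for every pair. The moment bound passes to the limit by Fatou's lemma, so the same argument proves weak convergence along arbitrary convergent sequences of pairs.

Suppose next that $b=p$ almost everywhere. By (18), the law of $Y^n_t$ is the position marginal of $(RP^n_tR\Pi_n\varrho_n)\mu_n$. Since $\mathcal H_0=\mathcal H$, we have $\Pi_n\varrho_n\to\varrho$. Then (17) and the Cauchy–Schwarz inequality give convergence in total variation, uniformly on bounded intervals.

Finally, the $L^2(\mu_n)$ distance of $RP^n_tR\Pi_n\varrho_n$ from its mean is nonincreasing in $t$. If the limit has $t_{\rm rel}<\infty$, this distance is small at a large fixed time for all large $n$. The convergence is then uniform in $t\ge0$. ∎

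### A5. Parts (c) and (d) of Theorem 1

Put $q(t)=\mathbb P_\mu(Y_0\le c<Y_t)$. This function is continuous and subadditive, with $q(0)=0$. Hence $q(t)/t$ tends to $\sigma=\sup_{t>0}q(t)/t$ as $t\downarrow0$.

*Upper bound in (6).* For a classical pair and a smooth increasing cutoff $\eta$,

$$
\mathbb E_\mu(\eta(Y_t)-\eta(Y_0))^+\le t\int\eta'(x)\,v^+\,d\mu.
$$

Letting $\eta$ tend to a step function gives $q(t)\le t\,p(c)/\sqrt{2\pi}$. For a general pair, apply this to classical approximations at points $c_n\to c$ with $p_n(c_n)\to b(c)$. The marginals of $Y$ have no atoms, so weak convergence gives $\sigma\le b(c)/\sqrt{2\pi}$.

*Lower bound in (6).* Assume $b(c)>0$. Let $g=1_{x>c}$ and $f=\lambda(\lambda-L)^{-1}g$. Then $0\le f\le1$, and $f\to g$ as $\lambda\to\infty$.

Take $\zeta\in C_c^\infty((H(c),\infty))$ with $0\le\zeta\le1$. Take a cutoff $0\le\eta\le1$ with $\eta(c)=1$ and with support so small that $\eta\zeta\in C_c^\infty(O)$. The function $F=1_{v>0}\,\eta(x)\zeta(E)$ is an average of two test functions. We have

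$$
\lambda\langle f-g,F\rangle\le\lambda\langle f,1-g\rangle=\lambda^2\int_0^\infty e^{-\lambda t}q(t)\,dt\le\sigma.
$$

By (4), the left side equals $\gamma\langle f,(\partial_v^2-v\partial_v)F\rangle-\langle f,AF\rangle$. As $\lambda\to\infty$, the first term tends to zero because $g$ does not depend on $v$. The second tends to

$$
-\langle g,AF\rangle=(2\pi)^{-1/2}\int\zeta(E)e^{-E}\,dE.
$$

Letting $\zeta$ increase to $1_{(H(c),\infty)}$ proves (6).

Now let $p_n\to p$ in $L^1$. If $b_n$ Γ-converges, then Lemma 3 and part (b) give weak convergence. Conversely, suppose that the stationary processes converge. By Lemma 3, every subsequence of pairs has a further convergent subsequence. By part (b) and (6), all these limits have the same $b$. So the whole sequence Γ-converges. This proves (c).

For (d), the pairs converge to $(p,p)$ by Scheffé's lemma. Equation (3) and the uniform lower bound on $\Psi_n$ bound $\mathbb E(V^n_t)^2$ on bounded time intervals, uniformly in $n$. So the positions are tight.

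For $\lambda_i>0$ and $\varphi_i\in C_b(\mathbb R)$, consider the continuous, uniformly bounded functions

$$
f_n=(\lambda_1-L_n)^{-1}g_n,\qquad g_n=\varphi_1(\lambda_2-L_n)^{-1}\varphi_2\cdots(\lambda_k-L_n)^{-1}\varphi_k.
$$

By Lemma 4, $f_n$ converges in $\mu$-measure to a limit that does not depend on the sequence $\Psi_n$. Near the starting point, in the coordinates $(x,E)$, $f_n$ is a weak solution of

$$
-\operatorname{sgn}(v)\,\partial_xf_n-\gamma e^E\partial_E\bigl(e^{-E}|v|\,\partial_Ef_n\bigr)=\frac{g_n-\lambda_1f_n}{|v|},\qquad|v|=\sqrt{2(E-\Psi_n(x))}.
$$

With $\pm x$ as time, this equation is uniformly parabolic in divergence form. Its coefficients and right side are bounded uniformly in $n$. Bounded weak solutions of such equations satisfy a uniform interior Hölder estimate [23, Chapter III, §10].

Hence $f_n$ converges at the starting point. Its values there are the Laplace transforms, in the time increments, of the finite-dimensional distributions. They identify the weak limit. ∎

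### A6. Proof of Theorem 2

We have $\sum_ke^{-k}w_k1_{O_k}\le Cp$. Taking $U=0$ in (8) therefore gives

$$
1/\gamma\le CK. \tag{19}
$$

**Upper bound.** Assume $K<\infty$. Let $f=u+j$ be in the domain of $L$ and have mean zero. Put $z=Lf$ and $\varphi=\int u\,dG$.

Let $\zeta_k=\rho(\cdot-k)$. On $O_k$, define

$$
U_k=\frac{U_{\zeta_k}}{c_0\int\zeta_ke^{-E}\,dE}.
$$

This is an average of $u(x,E)$ over the band $\Lambda_k(x)=\{v:k+\frac12<E<k+1\}$. These bands are disjoint. For $x\in O_k$, we have $w_k^2\le v^2\le2w_k^2$ on $\Lambda_k$, and $p\,G(\Lambda_k)\le Ce^{-k}/w_k$.

Jensen's inequality and (10) give

$$
e^{-k}w_k(U_k-\varphi)^2\le Cp\int_{\Lambda_k}v^2(u-\varphi)^2\,dG.
$$

By (13) and (15), $|U_k'|\le Ce^kw_k\,p\int_{\Lambda_k}(\gamma|\partial_vj|+|z_o|)\,dG$. The Cauchy–Schwarz inequality then gives

$$
\frac{e^{-k}(U_k')^2}{w_k}\le Cp\int_{\Lambda_k}\bigl(\gamma^2(\partial_vj)^2+z_o^2\bigr)\,dG.
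$$

Integrate both bounds over $O_k$ and sum over $k$. By (9),

$$
\mathcal E(\varphi)\le C\bigl(\gamma\|\partial_vf\|^2+\|z\|^2/\gamma\bigr).
$$

Also $\|f\|^2\le K\mathcal E(\varphi)+\|\partial_vf\|^2$, and $\gamma\|\partial_vf\|^2\le\|z\|\|f\|$ by (16). Using (19), we get $\|f\|^2\le CK\|z\|\|f\|+CK^2\|z\|^2$. Hence

$$
\|f\|\le CK\|Lf\|. \tag{20}
$$

This bounds the singular value gap, whose relation to relaxation times is studied in [11]. We extend it to the imaginary axis using the reversal symmetry, which is also exploited in [18].

Complexify, take $f$ of mean zero with $\|f\|=1$, and put $r=\|(L-i\omega)f\|$ for real $\omega$. By (9) and (16), $\gamma\|j\|^2\le r$. If $r\le\gamma/4$, then
$$\langle f,Rf\rangle=1-2\|j\|^2\ge\tfrac12.$$
By (18), $\langle Lf,Rf\rangle$ is real. Taking the imaginary part of $\langle(L-i\omega)f,Rf\rangle$ gives $|\omega|\le2r$, and so $\|Lf\|\le3r$. By (19) and (20), $r\ge1/(CK)$ in all cases.

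Wei's theorem [30, Theorem 1.3] concerns the generator $L$ of a contraction semigroup on a Hilbert space. It states that if $\|(L-i\omega)f\|\ge r_0\|f\|$ for all real $\omega$ and all $f$ in the domain, then $\|e^{tL}\|\le e^{\pi/2-r_0t}$. Applied on the mean-zero subspace, it gives $t_{\rm rel}\le CK$.

**Lower bound.** Assume $t_{\rm rel}<\infty$. Let $\varphi\in\mathcal H$ be even with mean zero, and put $f=\int_0^\infty P_t\varphi\,dt=u+j$. Then $Lf=-\varphi$ and $\|f\|\le2t_{\rm rel}\|\varphi\|$. By (16), $\gamma\|\partial_vf\|^2\le2t_{\rm rel}\|\varphi\|^2$.

Let $\tilde u\in\mathcal V$ be even, with $A\tilde u=\tilde\alpha$. Lemma 2, applied to $\tilde u$ and $j$, gives

$$
\langle\varphi,\tilde u\rangle=\gamma\langle\partial_vu,\partial_v\tilde u\rangle+\tilde\alpha(j)\le C\bigl(\gamma\|\partial_v\tilde u\|+\|\tilde\alpha\|_{\mathcal V^*}\bigr)\Bigl(\frac{t_{\rm rel}}\gamma\Bigr)^{1/2}\|\varphi\|. \tag{21}
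$$

First take $\tilde u=\cos E$ or $\sin E$, and $\varphi=\tilde u-\int\tilde u\,d\mu$. Then $\tilde\alpha=0$ and $\|\partial_v\tilde u\|\le1$. The two variances sum to at least $1-|\int e^{iv^2/2}dG|^2=1-2^{-1/2}$. So (21) gives

$$
1/\gamma\le Ct_{\rm rel}. \tag{22}
$$

Next let $\varphi\in L^2(p)$ have mean zero. Choose functions $U_k$ for which the sum in (8) has a finite value $\mathcal E'$. Choose $\chi\in C_c^\infty((-2,0))$ with $\sum_k\chi(E-k)=1$, and define

$$
\tilde u=\varphi(x)+\sum_k\chi(E-k)\,1_{O_k}(x)\,\bigl(U_k(x)-\varphi(x)\bigr).
$$

At most two terms are nonzero at any point. For $x\in O_k$, the band $\{v:k-2<E<k\}$ has $v^2\le2w_k^2$, and its $p(x)G$-mass is at most $Ce^{-k}/w_k$. Hence
$$\|\tilde u-\varphi\|_{\mathcal V}^2\le C\mathcal E'/\gamma.$$

If $(x,E)\in O$ and $\chi(E-k)\ne0$, then $H(x)<E<k$, so $x\in O_k$. Thus $\tilde u=\sum_k\chi(E-k)U_k(x)$ on $O$. Integration by parts in $x$ gives $A\tilde u=\tilde\alpha$, where

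$$
\tilde\alpha(F)=\Bigl\langle1_O\sum_k\chi(E-k)U_k',\ vF\Bigr\rangle.
$$

The band estimate and (9) give $\|\tilde\alpha\|_{\mathcal V^*}^2\le C\gamma\mathcal E'$.

Now write $\|\varphi\|^2=\langle\varphi,\tilde u\rangle+\langle\varphi,\varphi-\tilde u\rangle$ and apply (21). This yields $\|\varphi\|^2\le C(t_{\rm rel}+1/\gamma)\mathcal E'$. Taking the infimum over the $U_k$ and using (22) gives $K\le Ct_{\rm rel}$. ∎

### A7. Proof of Theorem 3

By Theorem 2, it suffices to estimate $K$. Here $O_k$ is the interior of the interval $\{p>e^{-k}\}$, and we use only the nonempty slices.

Let $Q_k=O_k\setminus O_{k-1}$. On $Q_k$ we have $e^{-k}<p\le e^{1-k}$ and $1\le w_k\le\sqrt2$ almost everywhere. On $O_k$ we have $w_k\le w_{k+1}\le\sqrt2\,w_k$.

We use the discrete Hardy inequality [24]: for $r_k\ge0$ and $\tau_k>0$,

$$
\sum_{k>k_0}r_k(a_k-a_{k_0})^2\le4\sup_{l\ge k_0}\Bigl(\sum_{k>l}r_k\sum_{i=k_0}^l\tau_i\Bigr)\sum_{k\ge k_0}\frac{(a_{k+1}-a_k)^2}{\tau_k}. \tag{23}
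$$

**Lower bound.** Take $\varphi=\sum_ia_i1_{Q_i}$ and $U_i\equiv a_i$. For fixed $x$, consecutive weights $e^{-i}w_i(x)$ have ratio at most $\sqrt2/e<1$. Apply (23) with $r_i=1/\tau_i=e^{-i}w_i(x)$ and integrate in $x$. This gives

$$
\mathcal E(\varphi)\le C\gamma\sum_ie^{-i}S_i\,(a_{i+1}-a_i)^2.
$$

Given $k\le l$, let $a_i=0$ for $i\le k$ and $a_i=1$ for $i>l$, with increments proportional to $e^i/S_i$ in between. Then $\operatorname{Var}_p(\varphi)\ge m_k(1-m_l)$. Together with (19), this gives $D/\gamma\le CK$.

For Lipschitz $\varphi$, the choice $U=\varphi$ gives $\mathcal E(\varphi)\le C\gamma^{-1}\int(\varphi')^2p$. Fix $x$ with $q=\min\{\Phi(x),1-\Phi(x)\}>0$. By unimodality, $p\le p(x)$ on one side of $x$, say the right. Let $\varphi$ rise linearly from $0$ to $1$ on $[x,x+d]$, where $d=q/(2p(x))$.

That interval has mass at most $q/2$. So $\operatorname{Var}_p(\varphi)\ge q/4$ and $\int(\varphi')^2p\le q/(2d^2)$. Hence $\gamma h^2\le CK$. The same test function and Cheeger's inequality show that the Poincaré constant of $p$ lies between $h^2/8$ and $4h^2$.

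**Upper bound.** Assume that $h$ and $D$ are finite. Almost everywhere outside $O_k$ we have $\min\{\Phi,1-\Phi\}\le he^{-k}$. Since $\Phi$ is uniformly distributed under $p$,

$$
1-m_k\le2he^{-k},\qquad\int_{Q_k}w_k\le\sqrt2\,e^k(1-m_{k-1})<8h. \tag{24}
$$

Let $I_k^-$ and $I_k^+$ be the left and right end intervals of $O_k$ with $\int_{I_k^\pm}w_k=\min(S_k,11h)$. By (24), they cover $Q_k$. The set $I_{k+1}^\pm\cap O_k$ is either all of $O_k$ or an end interval of $w_{k+1}$-mass at least $3h$. Consequently

$$
\int_{I_k^\pm\cap I_{k+1}^\pm}w_k\ge\min(S_k,h). \tag{25}
$$

Fix $\varphi$ and functions $U_k$ whose terms $\mathcal E_k$ in (8) have a finite sum $\mathcal E'$. Let $a_k^\pm$ be the limits of $U_k$ at the two ends of $O_k$. By the Cauchy–Schwarz inequality, these limits exist and

$$
(U_k-a_k^\pm)^2\le11h\gamma e^k\mathcal E_k\quad\text{on }I_k^\pm. \tag{26}
$$

Together with (24), this gives

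$$
\int_{Q_k\cap I_k^\pm}(\varphi-a_k^\pm)^2p\,dx\le C(1/\gamma+\gamma h^2)\,\mathcal E_k. \tag{27}
$$

On $I_k^\pm\cap I_{k+1}^\pm$, write

$$
a_{k+1}^\pm-a_k^\pm=(a_{k+1}^\pm-U_{k+1})+(U_{k+1}-\varphi)+(\varphi-U_k)+(U_k-a_k^\pm).
$$

Average the square with weight $w_k$. By (25) and (26),

$$
(a_{k+1}^\pm-a_k^\pm)^2\le C\tau_k(\mathcal E_k+\mathcal E_{k+1}),\qquad\tau_k=e^k\Bigl(\gamma h+\frac1{\gamma h}+\frac1{\gamma S_k}\Bigr).
$$

By (24) and the definition of $D$,

$$
m_k(1-m_l)\sum_{i=k}^l\tau_i\le C(D/\gamma+\gamma h^2).
$$

Choose $k_0$ with $m_{k_0-1}<1/2\le m_{k_0}$. Apply (23) on both sides of $k_0$, with $r_k=m_k-m_{k-1}$. We obtain

$$
\sum_kr_k(a_k^\pm-a_{k_0}^\pm)^2\le C(D/\gamma+\gamma h^2)\,\mathcal E'. \tag{28}
$$

Finally, $w_k\le e^kp$ on $O_k$, so (24) gives $S_{k_0}\le e^{k_0}\le4eh<11h$. Thus $I_{k_0}^\pm=O_{k_0}$, and (26) gives $(a_{k_0}^+-a_{k_0}^-)^2\le C\gamma h^2\mathcal E'$. Combining this with (27) and (28),

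$$
\operatorname{Var}_p(\varphi)\le\int(\varphi-a_{k_0}^+)^2p\,dx\le C(D/\gamma+\gamma h^2)\,\mathcal E'.
$$

Taking the infimum over the $U_k$ completes the proof. ∎

### A8. Proofs of Corollary 1 and the examples

*Convergence.* Let $\theta_n\to\theta$ and $0\le\epsilon_n\to0$, with the convention $p_{\theta,0}=p_\theta$. The densities $p_{\theta_n,\epsilon_n}$ converge to $p_\theta$ locally uniformly away from $0$, and in $L^1$ by Scheffé's lemma. It remains to check Γ-convergence at $0$.

If $|\varpi|<1$, then $b(0)=\infty$, and $b_n(y_n)\to\infty$ for all $y_n\to0$. If $|\varpi|=1$, then $p_\theta$ tends to zero on one side of the origin, so $b(0)=0$. Points approaching the origin slowly enough from that side satisfy $b_n(y_n)\to0$.

So the pairs converge in both cases. Theorem 1(b) and compactness of $\Theta$ give the weak convergence of $Y^\epsilon$ and (7).

*Finite relaxation time.* Let $|\varpi|<1$. Then $p_\theta$ is within a factor $e^M$ of the unimodal density $p\propto e^{-|y|}(1+|y|^{-1/2})$, for some integer $M$. This density has $h\le1$ and

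$$
m_k\le C\min(1,e^k),\qquad1-m_k\le C\min(1,e^{-k}),\qquad S_k\ge C^{-1}\min(1,e^{2k}).
$$

So its $D$ and $K$ are finite. Its $k$th slice lies in the $(k+M)$th slice of $p_\theta$, and the two weights there differ by a factor of at most $\sqrt{1+2M}$. By (8), $K$ is finite for $p_\theta$ too. Theorem 2 gives $t_{\rm rel}<\infty$. Theorem 1(b) and compactness then give (7) uniformly in time.

*Skorokhod convergence.* Let $|\varpi|<1$. Let $\mathcal C_r$ be the closed set of continuous paths such that $|Y_t-Y_s|\ge t-s$ whenever $|Y|<r$ throughout $[s,t]\subset[0,T]$.

For a stationary classical solution, (3) gives $\mathbb E\sup_{t\le T}|E_t-E_0|\le C_T$. Suppose that $p>e^{M+1}$ on $[-r,r]$. While $E_t\ge-M$, the speed in that interval exceeds one. Hence

$$
\mathbb P_\mu(Y\notin\mathcal C_r)\le\int_{\{p\ge e^{M/2}\}}p\,dx+\frac{2C_T}M.
$$

By classical approximation and the portmanteau theorem, this bound holds for every pair with $b>e^{M+1}$ on $[-r,r]$. Choosing $M$ large and then $r$ small makes it arbitrarily small, uniformly for small $\epsilon\ge0$. The truncation in A4 transfers this to the initial density $\rho_0$.

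A path in $\mathcal C_r$ with $Y_0Y_T\ne0$ has finitely many zeros, each a sign change. Every sufficiently close path in $\mathcal C_r$ has exactly one zero near each of them, and no others. So the restriction of the map $Y\mapsto X^c$ to $\mathcal C_r$ is Skorokhod continuous at such a path. Since $Y_0Y_T\ne0$ almost surely, $X^c(\epsilon)$ converges weakly to $X^c$. ∎

*The examples of Section 2.4.* For $p\propto|x|^{-\beta}$, the constant $h=\sup_{0<x<1}x^\beta(1-x^{1-\beta})/(1-\beta)$ has order one. For slices properly contained in $(-1,1)$, $S_k$ is comparable to $|O_k|=(1-\beta)e^km_k$, and consecutive masses have ratio $e^{(1-\beta)/\beta}$. Summing the geometric series shows that $D$ has order $(1-\beta)^{-2}$.

For $p\propto1/(|x|\log^2|x|)$, the density is bounded below on its support, so $h<\infty$. As $k\to-\infty$, $m_k$ has order $1/|k|$ and $S_k$ has order $e^k/k^2$. Taking $l=k$ in the definition of $D$ gives $D=\infty$.
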